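# A 3/2 conductance exponent for the fastest non-reversible chain on 3-connected graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how fast a Markov chain with uniform stationary distribution can mix when its connectivity graph is prescribed and reversibility is not required. In terms of the conductance Φ of the graph, the known general bounds are $\Phi^{-1}$ from below and $\Phi^{-2}$ from above, up to logarithmic factors. We prove that every 3-connected graph of bounded degree on $n$ vertices carries a chain that mixes in $O(\min\{n,\Phi^{-3/2}\,\mathrm{polylog}\,n\})$ steps. No state is split and no edge is added. The statement is false for reversible chains, and it is false for 2-connected graphs. On 2-connected graphs of bounded degree we prove the same bound for the relaxation of time averages.**

## I. Introduction

In MCMC sampling and in distributed averaging the allowed transitions usually come from the application, while their probabilities are ours to choose. We study the best mixing such a choice can achieve for the uniform distribution π.

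Let $G=(V,E)$ be a connected graph with $n$ vertices and maximal degree at most Δ. A *chain on $G$* is a doubly stochastic matrix $P$ with $P(u,v)=0$ whenever $u\ne v$ are not adjacent. Its *mixing time* is

$$t_{\mathrm{mix}}(P)=\min\Big\{t:\ \max_v\|P^t(v,\cdot)-\pi\|_{\mathrm{TV}}\le 1/8\Big\}.$$

Writing $\partial U$ for the set of edges leaving $U$, the *conductance* of the graph is

$$\Phi=\min_{0<|U|\le n/2}\frac{|\partial U|}{|U|}\le\Delta .$$

We also use the *relaxation time* of Chatterjee [3]. This is the least $\tau=\tau(P)$ with $\|\varphi-\bar\varphi\|\le\tau\|(P-I)\varphi\|$ for all functions φ, where $\bar\varphi$ is the mean and the norm is Euclidean. It controls time averages, since

$$\Big\|\frac1L\sum_{t<L}P^t\varphi-\bar\varphi\Big\|\le\frac{2\tau}{L}\|\varphi\|.\tag{1}$$

Gerencsér [1] asked what can be gained by giving up reversibility while keeping the graph. He showed that on a cycle the answer is at most a constant factor: every chain needs $\Omega(n^2)=\Omega(\Phi^{-2})$ steps [1], [2]. We show that, for bounded degree, 3-connectivity is enough to lower the exponent from 2 to 3/2, at the cost of logarithmic factors. We first review the known bounds, and state the results in Section IV.

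## II. General bounds for a fixed graph

Every chain on $G$ needs $\Omega(\Phi^{-1})$ steps. For bounded degree, a lazy symmetric walk needs $O(\Phi^{-2}\log n)$ steps [4]. The square cannot be avoided by reversible chains. On the torus $\mathbb Z_m^d$ with fixed $d$, for instance, the test function $\cos(2\pi x_1/m)$ shows that all of them need $\Omega(m^2)=\Omega(\Phi^{-2})$ steps.

The search for the fastest reversible chain on a graph began in [5], and was related to vertex expansion in [6]. Lau, Tung and Wang [7, Theorem 1.5] extended this relation to non-reversible chains. Their bounds again have exponents 1 and 2. To our knowledge, no upper bound with an exponent below 2 was known under a connectivity assumption.

## III. Known speedups by non-reversible chains

The known general methods change the graph. Lifting [8], [9] splits each state into many copies, and reaches $\Phi^{-1}$ up to logarithmic factors. Its scope is analysed in [10]. Another method adds edges to a cycle with drift [11], [12]. With a fixed number $k$ of random edges it gives mixing time $O(n^{(k+2)/(k+1)})$.

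Without changing the graph, speedups are known for special structures. Examples are the double cycle of [8] and, for hitting times, Hamiltonian graphs [13].

## IV. Speedup without changing the graph

**Theorem 1:** There is an absolute constant $c$, and for each Δ a constant $C_\Delta$, such that every 3-connected graph with $n$ vertices and maximal degree at most Δ carries a chain with

$$t_{\mathrm{mix}}(P)\le C_\Delta\min\{n,\ \Phi^{-3/2}\log^c n\}.$$

**Theorem 2:** With constants of the same kind, every 2-connected graph with $n$ vertices and maximal degree at most Δ carries a chain with

$$\tau(P)\le C_\Delta\min\{n,\ \Phi^{-3/2}\log^c n\}.$$

Neither connectivity assumption can be lowered. For Theorem 1 the cycle is a counterexample. For Theorem 2 the path is one, since every chain on a tree is reversible. The bound $O(n)$ is sharp whenever the diameter is linear.

Here is the idea behind the exponent. Let Λ be roughly $1/\Phi$. We find in $G$ a ring of *zones*, with consecutive zones joined by about $n/\Lambda$ disjoint *lanes*. A slow current of rate $p$ runs along each lane, much like the "highway" suggested in [1].

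Inside each zone a fast circulation, of rate up to order 1, exchanges mass between the lanes. It does so along paths of length about Λ, which the slow current may cross at every vertex. Such a path acts as a resistance of order $p\Lambda$, whereas a diffusive path would have resistance Λ. To stir a lane we need resistance at most $1/p$. This allows $p=\Lambda^{-1/2}$, and then a tour of the ring takes time $\Lambda/p=\Lambda^{3/2}$.

The fast circulations are selected by a version of the cut-matching game of Khandekar, Rao and Vazirani [14]. Playing each round in a separate part of the graph is an idea of Chekuri and Chuzhoy [15]. This proves Theorem 2. To obtain Theorem 1 we use 3-connectivity to set aside many vertices as traps, which remove periodicity.

Throughout, constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on Δ, and we may assume that $n$ is large. We write $a\lesssim b$ for $a=O(b\log^c n)$ with an absolute $c$. A *circulation* is an antisymmetric, divergence-free function on oriented edges. For an edge $e=uv$ we put $|\nabla f|(e)=|f(u)-f(v)|$, and $|\nabla f|(H)$ is the sum over the edges of $H$.

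## V. A linear bound

**Lemma 1:** A 2-connected graph carries a chain with $P(v,v)\ge3/4$ and $\tau(P)\le4n$, in which some vertex $o$ is hit from every start in expected time at most $4n$.

*Proof:* Take an edge $so$. Order the vertices from $s$ to $o$ so that every other vertex has an earlier and a later neighbour [16]. For a random increasing path from $s$ to $o$, let $F(v)$ be the probability of visiting $v$. Choose the law of the path to maximize $\sum_v\log F(v)$, as in proportional fairness [17]. Every vertex lies on some increasing path, so $F>0$. Perturbing the law towards a single path γ gives

$$\sum_{v\in\gamma}1/F(v)\le n\qquad\text{for every increasing path }\gamma.$$

Let $P(u,v)$ be a quarter of the probability that the path steps from $u$ to $v$. Put $P(o,s)=1/4$ and leave the rest on the diagonal. This matrix is doubly stochastic, and the mean holding time at $v$ is $4/F(v)$.

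Before hitting $o$, both the chain and its time reversal visit only vertices of a single increasing path. Hence the Green matrix of the chain killed at $o$ has row and column sums at most $4n$. Its norm is then at most $4n$, so $\|\varphi-\varphi(o)\|\le4n\|(P-I)\varphi\|$. ∎

## VI. Finding a ring

A vertex weight $\nu\ge0$ is *α-linked* in a graph $H$ if $|\partial_HU|\ge\alpha\min\{\nu(U),\nu(U^c)\}$ for all $U\subseteq V(H)$. We identify sets with their indicators.

Two disjoint sets are *node-linked* if any two $s$-element subsets, one from each, are joined by $s$ vertex-disjoint paths. A set is *node-well-linked* if any two disjoint subsets of it are node-linked. A (perfect) *path-of-sets system* of length ℓ and width $k$ consists of:

- disjoint vertex sets $S_1,\dots,S_\ell$;
- disjoint $k$-element sets $A_i,B_i\subseteq S_i$, which are node-well-linked and node-linked in the subgraph induced on $S_i$;
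- $k$ paths from $B_i$ to $A_{i+1}$ for each $i<\ell$, all disjoint and with no inner vertex in any $S_j$.

We use four known results.

**(A)** ([15], in the form of [18, Theorem 2.12].) A graph of treewidth κ has a subgraph of maximal degree 3 with a node-well-linked set of $\Omega(\kappa/\mathrm{polylog}\,\kappa)$ vertices of degree 1.

**(B)** ([18, Corollary 3.2].) There is an absolute constant $c$ with the following property. Let $k,\ell\ge2$ be powers of two. In a graph of maximal degree 3, let $T_1,T_2$ be node-linked, node-well-linked sets of equal size at least $ck\ell^c$, consisting of vertices of degree at most 2. Then there is a path-of-sets system of length ℓ and width $k$ with $A_1\subseteq T_1$ and $B_\ell\subseteq T_2$.

**(C)** ([19].) If ν is α-linked, the demands $\nu(u)\nu(v)/\nu(V)$ can be routed simultaneously with edge congestion $O(\alpha^{-1}\log n)$.

**(D)** ([20].) Suppose positive vertex demands in a digraph can be routed to a set of sinks with vertex congestion $D$. Then the vertices can be partitioned into trees directed towards the sinks, one per sink, each of total demand $O(D\log n)$.

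**Lemma 2:** Let $\ell-1\ge2$ be a power of two. There is $Q=O((\ell\log n)^c)$, with $c$ absolute, such that the following holds if $\Phi n\ge Q$. There are an integer $w\ge2$ and a number Λ with $n/w\le\Lambda\le Q/\Phi$, together with:

1. disjoint 2-connected subgraphs $Z_1,\dots,Z_\ell$, the *zones*;
2. for each $j$ modulo ℓ, a family of $w$ paths from $Z_{j+1}$ to $Z_j$, the *lanes*, all vertex-disjoint and with no inner vertex in a zone;
3. a partition of $V$ into connected sets $D_z\ni z$ of size at most Λ, indexed by the zone vertices, such that a lane from $z$ to $z'$ lies in $D_z\cup D_{z'}$.

Moreover, the weight

$$\nu(z)=|D_z|/\Lambda+\mathbf 1\{z\text{ is an end of a lane}\}$$

is $\frac1{17}$-linked in each zone.

*Proof:* **Step 1: a minimal subgraph.** Using a spanning tree, partition $V$ into connected sets of size between $1/\Phi$ and $O(1/\Phi)$. Let $T$ contain one vertex of each, so $|T|=\Omega(\Phi n)$. A cut splits at most $|\partial U|$ of these sets. Therefore

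$$|U\cap T|\le|\partial U|+\Phi|U|\le2|\partial U|\qquad(|U|\le n/2).\tag{2}$$

In particular $T$ is $\frac12$-linked. Let $G_0$ be an edge-minimal spanning subgraph in which it remains so, and write $\partial_0$ for boundaries in $G_0$. We claim that every node-well-linked set $A$ of $G_0$ with $|A|\ge2$ satisfies

$$|U\cap A|\le24|\partial U|\qquad(|U|\le n/2).\tag{3}$$

The proof is a variant of the edge deletion argument used in [18].

Since $A$ is 1-linked, we need only consider sets containing more than half of $A$. By (2) it suffices to show that $\kappa(U)=|\partial_0U|+|U\cap T|\ge|A|/8$ for all such sets, of any size. Suppose not, and choose one with least κ and then with least size. Then $|A\setminus U|<|A|/8$. No vertex of $A$ is isolated, so $U$ spans an edge $e$ of $G_0$.

The integer function

$$d(W)=|\partial_0W|-\big\lceil\tfrac12\min\{|W\cap T|,|T\setminus W|\}\big\rceil$$

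is nonnegative. By minimality of $G_0$, some $W$ has $d(W)=0$ and $e\in\partial_0W$. Passing to the complement if necessary, assume $|W\cap A|\le|A|/2$.

The proper subset $U\setminus W$ of $U$ contains more than $3|A|/8$ vertices of $A$. Thus $\kappa(U\setminus W)>\kappa(U)$. If it contains more than half of $A$, this follows from the choice of $U$. Otherwise it follows because $A$ is 1-linked. The standard inequality $|\partial_0(W\setminus U)|+|\partial_0(U\setminus W)|\le|\partial_0W|+|\partial_0U|$ now gives

$$d(W\setminus U)\le d(W)+\kappa(U)-\kappa(U\setminus W)<0.$$

This contradiction proves (3).

**Step 2: a cyclic system.** Any tree-decomposition of $G_0$ has a bag whose removal leaves components with at most $|T|/2$ vertices of $T$ each. Summing their boundaries shows that $G_0$ has treewidth $\Omega(\Phi n)$. By (A) and (B), a subgraph of $G_0$ of maximal degree 3 contains a system $(S_1,S_2)$ of width $\gtrsim\Phi n$.

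Split $B_1$ into halves and apply (B) again, inside $S_1$, with length $\ell-1$. The two ends of the new system are joined by the old paths to disjoint subsets of $A_2$, and these are node-linked in $S_2$. We obtain ℓ sets in cyclic order, of some width $k$ with

$$\Phi n/O((\ell\log n)^c)\le k\le\Phi n.$$

By enlarging $Q$ we may assume that $k$ exceeds any given constant.

Append the interior of each connecting path to the preceding set. This gives disjoint subgraphs $G_1,\dots,G_\ell$, with consecutive ones joined by matchings of $k$ edges. The $2k$ matched vertices of $G_j$ form a set $T_j$. It is the union of two node-linked $k$-element sets, hence $\frac12$-linked in $G_j$. Also, $T_1$ contains a $k$-element set $A$ that is node-well-linked in $G_0$.

By (3), the weight $\mathbf 1_A+k/n$ is $\Omega(1)$-linked in $G$. By (C) there are weighted paths carrying mass $1/(100n)$ from each $v\in V$ to each $a\in A$, with congestion $O(\log n)$. Their total mass is $k/100$.

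**Step 3: attaching the other vertices.** We deposit this mass on the graphs $G_j$, and write $x$ for the current deposit. Call $U\subseteq V(G_j)$ *admissible* if $|U\cap T_j|\le4k/3$. Such sets have $|\partial_{G_j}U|\ge|U\cap T_j|/4$. For all of them we maintain

$$s(U)=|\partial_{G_j}U|-|U\cap T_j|/8-x(U)\ge0 .$$

An admissible set with $s(U)=0$ is *tight*. It has $|U\cap T_j|\le8x(U)\le0.08k$. By submodularity, unions of tight sets are tight. So there is a largest tight set $U_j$, and it can only grow as $x$ grows. Call the vertices of the graphs $G_j'=G_j-U_j$ *live*, and all other vertices *dead*.

Follow the paths one at a time. At each live vertex deposit as much of the remaining mass of the path as $s\ge0$ permits. Mass moves past a vertex only when that vertex is dead. At the end at least $0.92k$ vertices of $A$ are live. Hence $\Omega(k/n)$ of the mass of every $v$ has been deposited, after passing only dead vertices.

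From now on $x$ and $U_j$ have their final values. Route the supply $x+\frac18\mathbf 1_{T_j\cap U_j}$ inside $G_j$ to the sinks $T_j'=T_j\setminus U_j$, with unit capacities on edges and sinks. The cut condition holds for admissible sets because $s\ge0$. Every other set contains more sinks than the total supply. The supply in $U_j$ equals $|\partial_{G_j}U_j|$, so no flow enters $U_j$.

Consider the digraph in which dead vertices may use all edges of $G$, and live vertices only the edges of their own $G'_j$. We have routed $\Omega(k/n)$ from each vertex to $\bigcup_jT_j'$ in this digraph, with congestion $O(\log n)$. By (D), $V$ splits into trees of size at most $\Lambda_0\lesssim n/k$. The live part of each tree is a subtree of one $G_j'$ and contains the root.

For live $v$, let $D^0_v$ be the connected set of vertices whose path to the root first meets a live vertex at $v$. Put $\nu_0(v)=|D_v^0|/\Lambda_0+\mathbf 1_{T'_j}(v)\le2$. For $U\subseteq V(G_j')$, counting the trees that meet $U$ gives

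$$\nu_0(U)\le2|U\cap T_j'|+|\partial_{G'_j}U|.$$

If $U$ contains at most half of $T_j'$, then $s(U\cup U_j)\ge s(U_j)$ gives $|U\cap T_j'|\le8|\partial_{G_j'}U|$. Thus $\nu_0$ is $\frac1{17}$-linked in $G_j'$. In particular $G_j'$ is connected.

**Step 4: zones and lanes.** For a block $B$ of $G'_j$ and $z\in B$, the *fibre* of $z$ is its component after deleting the edges of $B$. Its boundary has at most Δ edges. So the fibre or its complement is *light*, meaning that its $\nu_0$-weight is at most $17\Delta$.

Orient each edge $(B,z)$ of the block tree towards $B$ if the fibre is light, and towards $z$ otherwise. A cut vertex cannot be a sink, as the total weight would then be at most $2+17\Delta^2$. Hence some block $Z_j$ has only light fibres. It has more than two vertices, so it is 2-connected. Let $D_z$ be the union of the sets $D^0_v$ over the fibre of $z\in Z_j$.

Each matching has at least $0.84k$ edges with both ends live, and a fibre contains at most $17\Delta$ such ends. We can therefore choose greedily $w=\lfloor k/(200\Delta)\rfloor$ of them from each matching, using no fibre twice. Extend them inside the fibres to obtain the lanes.

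Put $\Lambda=\max\{17\Delta\Lambda_0,n/w\}\lesssim n/k$. Then $\nu(z)$ is at most the $\nu_0$-weight of the fibre of $z$. A cut of $Z_j$ extends along fibres to a cut of $G'_j$ with the same edges, so ν is $\frac1{17}$-linked. ∎

## VII. Circulations with little branching

We need circulations that reach every vertex but rarely split. An *ear* of a subgraph $H$ is a path or a cycle, using no edge of $H$, whose ends (possibly equal) are its only vertices in $H$. Adding an ear keeps a graph connected and bridgeless.

In this section Γ is a 2-connected subgraph of $G$, with a vertex weight $\omega\ge n^{-O(1)}$.

**Lemma 3:** Let $H\subseteq\Gamma$ be connected and bridgeless. Suppose the other vertices are partitioned into connected *branches* of weight at most 1, each with a designated edge to $H$. Let $r(v)$ be the end in $H$ of this edge for the branch of $v$, and put $r(v)=v$ on $H$.

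Then Γ has a circulation $C$ with connected spanning support, with $|C|\le6$, and with $|C|\ge1/2$ on $H$, such that for all $f\ge0$

$$\sum_v(\omega+b)(v)f(v)\lesssim\sum_{e\notin H}|C(e)|\,|\nabla f|(e)+\sum_v\omega(v)f(r(v)).\tag{4}$$

Here $b(v)$ is the sum of $|C(e)|$ over the edges $e\notin H$ at $v$, with the two largest terms omitted if $v\notin H$.

*Proof:* We add ears until no branch remains. Take a heaviest branch $B$, with designated edge ending at $x$. In a spanning tree of $B$ choose a vertex $a$ whose removal leaves components of weight at most $\omega(B)/2$.

Regard the outside of $B$ as a single sink, and give unit capacity to all edges and to the vertices of $B\setminus\{a\}$. Send one unit from $a$ through the designated edge. By 2-connectivity this flow can be augmented, and augmentation never frees an edge into the sink. We get two edge-disjoint paths from $a$ to the outside, sharing only $a$ within $B$, one of which ends with the designated edge. If the other ends in a branch $B'$, continue it inside $B'$ and through the designated edge of $B'$. The two paths form an ear $R$, which we add.

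Delete $R$ from the spanning tree of $B$ and, if needed, from one of $B'$. The components are the new branches. Each gets a tree edge to $R$ as its designated edge. Those inside $B$ have at most half its weight, so each vertex belongs to the selected branch $O(\log n)$ times.

Give $R$ level $i$ if $11^{-i-1}<\omega(B)\le11^{-i}$. Levels do not decrease during the process. Hence $H$ together with the ears of level at most $i$ is bridgeless. By Seymour's theorem [21] it has a circulation $C_i$ with $1\le|C_i|\le5$ on every edge. Let $C=\sum_i11^{-i}C_i$, summed from 0 to the last level. Then $1/2\le|C|\le6$ on $H$, while on $R$ we have $|C|\le 6$ and

$$\omega(B)/2\le|C|\le66\,\omega(B).$$

Direct $R\cap B$ along $R$ towards the designated edge of $B$, and do likewise for $B'$. This gives each $v$ a directed path $\gamma_v$ to $r(v)$. For every branch that ever contained $v$, the path stays in that branch until it leaves through the designated edge. So the paths using a given edge of $R$ start all in $B$ or all in $B'$, and their starting points have weight at most $\omega(B)$.

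Put $M(v)=f(r(v))+|\nabla f|(\gamma_v)$. It follows that $\sum\omega M$ is at most twice the right side of (4), and clearly $f\le M$.

For $v\in B$ we have $f(x)\le M(v)$. Thus at either end $y$ of $R$,

$$\omega(B)f(y)\le\sum_{v\in B}\omega(v)M(v)+\omega(B)|\nabla f|(R).$$

Finally, $b(y)$ is at most the sum of $|C|$ over the end edges of the ears ending at $y$. Summing over all ears proves (4). ∎

**Lemma 4:** Let the vertices of Γ be partitioned into connected sets $V_y\ni y$, $y\in Y$, of weight at most 1. Then Γ has a circulation $C$ with connected spanning support and $|C|\le6$, such that for all $f\ge0$

$$\sum_v(\omega+\beta)(v)f(v)\lesssim\sum_e|C(e)|\,|\nabla f|(e)+\sum_{y\in Y}f(y).\tag{5}$$

Here $\beta(v)$ is the sum of $|C(e)|$ over all edges at $v$, with the two largest terms omitted.

*Proof:* Call the singletons $\{y\}$ and the components of the sets $V_y\setminus\{y\}$ *cells*. Starting from one vertex, we grow a graph $H$ by ears. A cell is *old* if it meets $H$, and *new* otherwise. We keep the part of $H$ in each old cell connected.

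Let $z$ lie in a new cell. By 2-connectivity some ear passes through $z$. Let $D$ be the first old cell met when following it from $z$ in one direction. Let $S$ be the maximal segment of the ear around $z$ whose inner vertices lie in $D$ or in new cells.

Go from $H$ to $S$ by a shortest, possibly trivial, path inside $D$. Then follow $S$ through $z$ to its end. If this end is outside $H$, it lies in an old cell other than $D$, and we continue inside that cell to $H$. Shortcut the result inside new cells so that each is visited at most once. We obtain an ear $R$ which still visits a new cell.

Add $R$ to $H$. The part of $H$ in $D$ may now have extra components. Each is a subpath of $R$, directly preceded by its own new cell. Reconnect them one at a time by shortest paths inside $D$, which are again ears.

Every end of an ear added in this step can be joined to a newly visited cell, using only edges added in this step. The ends of $R$ are joined to its first and last new cell. The ends of a reconnecting path are joined to the cell preceding the subpath it reconnects. Each cell and each edge is used $O(1)$ times.

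When all cells are old, add at most Δ further ears inside each $V_y$ so that $H[V_y]$ becomes connected. Let $M_y$ be the maximum of $f$ on $H[V_y]$. Then

$$\sum_yM_y\le\sum_yf(y)+|\nabla f|(H).$$

A vertex of degree at least 3 in $H$ is an end of an ear. By the previous paragraph, the sum of $f$ over such vertices is $O(\sum_yM_y+|\nabla f|(H))$.

Apply Lemma 3, taking as branches the components of the sets $V_y\setminus V(H)$, with designated edges inside $V_y$. The last term of (4) is at most $\sum_yM_y$. We have $\beta\le b$ except at vertices of degree at least 3 in $H$, where $\beta\le6\Delta$. Since $|C|\ge1/2$ on $H$, (5) follows. ∎

## VIII. Building the chain

We work with rates $F$ on arcs. Parallel arcs are allowed, and inflow equals outflow at each vertex. Put

$$\mathcal L\varphi(v)=\sum_{v\to u}F\,(\varphi(u)-\varphi(v)),\qquad \mathcal E_\varphi(v)=\sum_{v\to u}F\,(\varphi(u)-\varphi(v))^2.$$

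Summing $\mathcal L(\varphi^2)=2\varphi\mathcal L\varphi+\mathcal E_\varphi$ over a set $Z$ gives

$$\sum_Z\mathcal E_\varphi+\sum_{\text{arcs into }Z}F\,\varphi(\mathrm{head})^2=\sum_{\text{arcs out of }Z}F\,\varphi(\mathrm{head})^2-2\sum_Z\varphi\mathcal L\varphi.\tag{6}$$

Let $m(v)$ be the total rate of the arcs leaving $v$, with the largest one omitted. The next inequality is where non-reversibility helps. The usual conductance argument would have the total rate in place of $m$.

**Lemma 5:** At every vertex $v$,

$$\sum_{v\to u}F\,|\nabla(\varphi_+^2)|\le2|\varphi\mathcal L\varphi|+4\varphi_+\sqrt{m\,\mathcal E_\varphi}+\mathcal E_\varphi .$$

*Proof:* With $d=\varphi(u)-\varphi(v)$ we have

$$|\nabla(\varphi_+^2)|\le2\varphi_+(v)|d|+d^2.\tag{7}$$

On the largest arc, $F|d|$ is at most $|\mathcal L\varphi|$ plus the sum of $F|d|$ over the other arcs. By Cauchy–Schwarz this sum is at most $\sqrt{m\mathcal E_\varphi}$. ∎

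To bound $m$ we use a simple observation. Suppose a circulation has total absolute value β on all but two edges at $v$. Then its outflow, with the largest term omitted, is at most β. This is clear unless both exceptional edges point outwards, and then the whole inflow is at most β.

**The slow current.** Let $G$ be 2-connected. We fix $\ell\lesssim1$ and $0<\varepsilon<1$ below. Implied constants never depend on ε, and they do not depend on ℓ until it is fixed.

If $\Phi n<Q$, then $n\lesssim\Phi^{-3/2}$ and Theorem 2 follows from Lemma 1. Otherwise take the ring of Lemma 2 and put $p=\Lambda^{-1/2}\le1$.

Apply Lemma 3 with $\Gamma=G$, $\omega=1/\Lambda$, and $H$ the union of the zones and lanes. The branches are the components of the sets $D_z\setminus V(H)$, with designated edges inside $D_z$. Write $C_0$, $b$ and $r$ for the result.

Since ν is $\frac1{17}$-linked, there is a circulation $J_0$ on $H$ which sends one unit along each lane and has $|J_0|\le17$. Set

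$$J=(1+6\varepsilon)pJ_0+\varepsilon pC_0 .$$

Each edge gets one *slow* arc, in the direction of $J$ and with rate $|J|=O(p)$. On lanes this arc points forward and has rate at least $p$. Each zone $Z_j$ also gets *fast* arcs, obtained in the same way from a circulation $C_j$ on $Z_j$. By the observation,

$$m\le\varepsilon pb\qquad\text{outside the zones.}\tag{8}$$

When working in a zone, we split each lane arc entering or leaving it into a *main* arc of rate $p$ and a remainder. All arcs entering or leaving the zone, other than the main ones, are *side* arcs. Their total rate at a zone vertex is $O(\varepsilon p(b+\nu))$. By (4) with $f=1$ we have $\sum b\lesssim n/\Lambda\le w$. Hence all side arcs together have rate $\lesssim\varepsilon p\ell w$.

The tail $y$ of an outgoing main arc is an *exit*, and its head is written $y^+$. A *function on a zone* includes a separate, arbitrary value at the head of each outgoing arc. Both (6) and Lemma 5 apply to such functions.

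**Lemma 6:** For every set $Y$ of at least $w/2$ exits of $Z_j$, we can choose $C_j$ with connected spanning support and $|C_j|\le6$, so that every function φ on the zone satisfies

$$p\sum_{Z_j}\nu\varphi_+^2\lesssim\sum_{Z_j}\big(|\varphi\mathcal L\varphi|+\mathcal E_\varphi\big)+p\sum_{y\in Y}\varphi_+(y^+)^2.\tag{9}$$

*Proof:* We have $\nu(Z_j)\le3w$. Every $U\subseteq V(Z_j)$ has $|U\cap Y|\ge w/4$ or $\nu(U^c)\ge w/4$. Therefore $\nu(U)\le204|\partial_{Z_j}U|+12|U\cap Y|$, and ν can be routed to $Y$ with congestion $O(1)$. By (D), the zone splits into connected sets $V_y\ni y$ with $\nu(V_y)\le\rho=O(\log n)$. Take $C_j$ from Lemma 4 with $\omega=\nu/\rho$.

In the zone $m\le\beta+O(p)\lesssim p\Lambda(\omega+\beta)$, because $\nu\ge1/\Lambda$ and $p\Lambda\ge1$. Put $a=\sum(\omega+\beta)\varphi_+^2$ and $\mathcal E=\sum\mathcal E_\varphi$, with sums over $Z_j$. By (5), Lemma 5 and Cauchy–Schwarz,

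$$a\lesssim\sum|\varphi\mathcal L\varphi|+\sqrt{p\Lambda a\mathcal E}+\mathcal E+\sum_Y\varphi_+^2 .$$

Hence $a\lesssim\sum|\varphi\mathcal L\varphi|+p\Lambda\mathcal E+\sum_Y\varphi_+^2$. Multiply by $p$ and use $p^2\Lambda=1$. It remains to note that $p\varphi_+(y)^2\le2p\varphi_+(y^+)^2+2\mathcal E_\varphi(y)$. ∎

**Choosing the fast circulations.** Number the lanes of each family from 1 to $w$. For $u\in\mathbb R^w$, let ψ solve $\mathcal L\psi=0$ on $Z_j$, with values $u$ on the outgoing main arcs and 0 on the outgoing side arcs. There is a unique solution, since an exit can be reached from every vertex of the zone. Let $K_ju$ list the values of ψ at the ends of the incoming lanes.

The entries of $K_j$ are exit probabilities, so its row sums are at most 1. Summing $\mathcal L\psi=0$ over the zone shows that its column sums are at most 1 as well. It also shows that the *deficiency* $w-\mathbf 1^TK_j\mathbf 1$ is at most the incoming side rate divided by $p$. In particular $K_j$ is a contraction.

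**Lemma 7:** There are $\ell\lesssim1$ and $\varepsilon_0\gtrsim1$ such that, for $\varepsilon\le\varepsilon_0$, the circulations of Lemma 6 can be chosen with $\|K_\ell\cdots K_1u\|\le\|u\|/2$ for all $u$ of sum zero.

*Proof:* Let Π be the projection onto the constants, and put $M_j=K_j\cdots K_1(I-\Pi)$. In this proof matrix norms are Frobenius norms. Deficiency is subadditive under products. So if $\varepsilon\ell$ is below a suitable inverse polylogarithm, every product $K=K_j\cdots K_1$ has deficiency at most $w/8$. Then

$$\|\Pi M_j\|^2\le\|\mathbf 1-K^T\mathbf 1\|^2/w\le1/8 .$$

We choose the circulations in order. Let $M=M_{j-1}$. If $\|M\|^2\le1/4$, let $Y$ consist of all exits.

Otherwise $\|(I-\Pi)M\|^2\ge\|M\|^2/2$. Let $u=M\xi$ with ξ standard Gaussian. By Paley–Zygmund, $\|(I-\Pi)u\|^2\ge\|M\|^2/4$ with probability at least $1/12$. By a union bound we can fix such a $u$ for which, in addition, every $u_i^2$ and $(u_i-u_{i'})^2$ is at most $O(\log n)$ times its expectation.

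Let μ be a median of $u$. After changing the signs of $u$ and μ if necessary, $\sum_i(u_i-\mu)_+^2\ge\|M\|^2/8$. Use Lemma 6 with the exits where $u_i\le\mu$, and apply (9) to $\psi-\mu$. Only the energy term remains on the right. At an exit $y$, we have $p(\psi(y^+)-\psi(y))^2\le\mathcal E_\psi(y)$. Together with (6) this gives

$$\|M\|^2\le8\sum_i(u_i-\mu)_+^2\lesssim\frac1p\sum_{Z_j}\mathcal E_\psi\le\|u\|^2-\|K_ju\|^2 .$$

The matrix $K_j^TK_j$ is symmetric and substochastic. So the last quadratic form is a nonnegative combination of the forms $u_i^2$ and $(u_i-u_{i'})^2$. By the choice of $u$, its value is at most $O(\log n)(\|M\|^2-\|K_jM\|^2)$.

Thus $\|M_j\|^2\le(1-\delta)\|M_{j-1}\|^2$, with $\delta\gtrsim1$ independent of ℓ. As $\|M_0\|^2\le n$, it suffices to take the least permitted $\ell\ge\delta^{-1}\log(4n)$. ∎

**Proof of Theorem 2:** Fix ℓ as in Lemma 7. Let φ be a real function on $V$ and put $g=\mathcal L\varphi$. Let $u^j$ list the values $\varphi(y^+)$ over the exits of $Z_j$. Subtract a constant from φ so that $u^1$ has sum zero. Put

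$$L=\Lambda/p=\Lambda^{3/2},\qquad N=p\sum_V(\Lambda^{-1}+b)\varphi^2+p\sum_{\text{zones}}\nu\varphi^2 .$$

We show that, for a suitable $\varepsilon\gtrsim1$, the assumption

$$L\|g\|^2\le\varepsilon^8N\tag{10}$$

forces $N=0$. Since $\|\varphi\|^2\le LN$, it gives $\|\varphi\|\|g\|\le\varepsilon^4N$. By (6) it also gives $\sum_V\mathcal E_\varphi\le2\varepsilon^4N$.

*Outside the zones.* Let $W$ be the sum of $|J|\,(|\nabla(\varphi_+^2)|+|\nabla(\varphi_-^2)|)$ over all edges not belonging to a zone. For arcs starting outside the zones use Lemma 5 and (8). An arc starting in a zone has rate $O(p(b+\nu))$ at its tail, and there we use (7) directly. Cauchy–Schwarz gives

$$W=O(\varepsilon^2N).$$

Off $H$ we have $p|C_0|=|J|/\varepsilon$. For $v\in D_z$, the vertex $r(v)$ is either $z$ or lies on the lane with end $z$. Since $|D_z|\le\Lambda$ and $|J|\ge p$ on lanes, (4) with $f=\varphi^2$ gives

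$$p\sum_V(\Lambda^{-1}+b)\varphi^2\lesssim W/\varepsilon+p\sum_{\text{zones}}\nu\varphi^2 .$$

Applying (9) to $\pm\varphi$, we conclude that

$$N\lesssim\varepsilon N+p\sum_j\|u^j\|^2.\tag{11}$$

*Across a lane.* Let $h^j$ list the values of φ at the ends of the lanes entering $Z_j$. The vector $u^{j+1}$ lists its values at the second vertices of the same lanes. From $(x-y)^2\le2|x_+^2-y_+^2|+2|x_-^2-y_-^2|$ we get

$$p\|u^{j+1}-h^j\|^2\le2W .$$

*Across a zone.* Let ψ be the solution defining $K_ju^j$, and put $\eta=\varphi-\psi$ on $Z_j$. Then $\mathcal L\eta=g$ there. The function η is 0 on outgoing main arcs and equals φ on outgoing side arcs. The sum σ of $F\varphi(\mathrm{head})^2$ over these side arcs satisfies

$$\sigma\le2\sum F\varphi(\mathrm{tail})^2+2\sum_V\mathcal E_\varphi=O(\varepsilon N).$$

By (6),

$$\sum_{Z_j}\mathcal E_\eta+p\|h^j-K_ju^j\|^2\le\sigma+2\|\eta\|\|g\| .$$

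By (9) for $\pm\eta$ we then have $\|\eta\|^2/L\lesssim\sigma+\|\eta\|\|g\|$. Hence $\|\eta\|\|g\|\lesssim\sigma+L\|g\|^2\lesssim\varepsilon N$.

*Around the ring.* The last two steps give $p\|u^{j+1}-K_ju^j\|^2\lesssim\varepsilon N$ for every $j$. The $K_j$ are contractions and $u^{\ell+1}=u^1$. Lemma 7 therefore yields $p\|u^1\|^2\lesssim\varepsilon N$, and then the same bound for every $u^j$. Now (11) reads $N\lesssim\varepsilon N$. For a sufficiently small $\varepsilon\gtrsim1$ this forces $N=0$.

So (10) fails for every nonconstant φ, and

$$\|\varphi-\bar\varphi\|^2\le\|\varphi\|^2\le LN\le\varepsilon^{-8}L^2\|\mathcal L\varphi\|^2 .$$

The total rate at each vertex is at most some $\lambda=O(1)$. Thus $P=I+\mathcal L/\lambda$ is a chain on $G$ with $\tau(P)\lesssim\Lambda^{3/2}\lesssim\Phi^{-3/2}$. Lemma 1 gives the other bound. ∎

## IX. Adding traps

A short relaxation time does not exclude periodic behaviour, as the directed cycle shows. Here 3-connectivity enters.

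**Lemma 8:** If $G$ is 3-connected, it has an independent set $X$ of size $\Omega(n)$ such that $G-X$ is 2-connected and has conductance $\gtrsim\Phi$.

*Proof:* We first ignore conductance. Let $X_0$ be maximal among the independent sets for which $G'=G-X_0$ is 2-connected. We may assume that $q=|X_0|$ is less than a small constant times $n$. *Mark* the neighbours of $X_0$.

By Tutte's theorem [22], $G'$ has a tree-decomposition in which adjacent bags share two vertices, and each bag becomes a cycle or a 3-connected graph when its shared pairs are added as edges. Call a vertex *private* if it lies in only one bag. A private vertex has degree 2 in $G'$, or can be deleted without losing 2-connectivity. In both cases it is marked.

Call a bag *plain* if it has two neighbours in the tree and no private vertex. A plain bag has at most four vertices. Each leaf has a private vertex, so the other bags have total size $O(q)$, and the plain bags form $O(q)$ paths. Hence there are $n/28-O(q)$ disjoint runs of seven consecutive plain bags.

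Consider a run, with shared pairs $S_0,\dots,S_7$. It has between 9 and 16 vertices. Take two disjoint paths from $S_0$ to $S_7$. Each contains exactly one vertex of each $S_i$, so together they cover the run. One of them has three consecutive inner vertices $v^-,v,v^+$. These belong to no other run, so in all but $O(q)$ runs they are unmarked.

Every edge of $G'$ at these three vertices lies in a bag $S_{i-1}\cup S_i$. So, apart from their two path neighbours, all their neighbours are on the other path. If they are unmarked, each has such a neighbour. The other path together with $v^\pm$ is then a connected set $N_v$ of bounded size, which avoids $v$ and contains all its neighbours in $G$.

As degrees are bounded, we can select $\Omega(n)$ such vertices $v$ with the sets $N_v\cup\{v\}$ disjoint. They form an independent set $X_1$. Any $x\notin X_1$ lies in at most one $N_v$. The graph $G-\{x,v\}$ is connected, and every other $v'\in X_1$ can be bypassed through $N_{v'}$. Hence $G_1=G-X_1$ is 2-connected.

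To recover the conductance, put each vertex of $X_1$ back with probability $1/2$, and let $X$ be the rest. This preserves 2-connectivity.

Fix a spanning tree of $G_1$. For a nontrivial cut $U$ of $G_1$, let $j(U)$ count the tree edges it cuts, and let $k(U)$ count the vertices of $X_1$ with neighbours on both sides. At most $2n^j$ sets have $j(U)=j$. By Chernoff and union bounds, we can arrange that $|X|\ge|X_1|/4$, and that a quarter of the $k(U)$ vertices are put back whenever $k(U)\ge64j(U)\log n$.

Let a cut of $G-X$ have $s$ edges, and let $U$ be its restriction to $G_1$. Then

$$s\gtrsim|\partial_{G_1}U|+\Delta k(U)\ge\Phi\min\{|U|,|V(G_1)\setminus U|\}.$$

For the second inequality, extend $U$ by the vertices of $X_1$ with all neighbours in $U$, and use the conductance of $G$. A side of the cut with $i$ vertices of $G_1$ has at most $(\Delta+1)i+s$ vertices in all. This proves the claim. ∎

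**Proof of Theorem 1:** Take $X$ from Lemma 8. Let $P_1$ be a chain on $G-X$ with holding probabilities at least $3/4$ and $\tau(P_1)\le\tau_1$, where $\tau_1\ge1$. For each *trap* $z\in X$ choose a neighbour $z'$, and set

$$P(z,z')=P(z',z)=\kappa=1/(4\Delta\tau_1).$$

Keep the off-diagonal entries of $P_1$ and put the rest on the diagonal. This defines a chain $P$ on $G$.

*The conductance bound.* By Theorem 2, after slowing the chain by a factor of 4, we may take $\tau_1\lesssim\Phi^{-3/2}$. We show that $t_{\mathrm{mix}}(P)=O(\tau_1\log n)$.

If $g=(P-I)\varphi$, then $g(z)=\kappa(\varphi(z')-\varphi(z))$ at the traps. Hence $\|(P_1-I)\varphi\|=O(\|g\|)$ on $G-X$. So φ is within $O(\|g\|/\kappa)$ of a constant, that is, $\tau(P)=O(1/\kappa)$.

Next we claim that for every complex ζ with $|\zeta|=1$, and every complex φ with mean 0 and norm 1,

$$\|(\zeta-P)\varphi\|=\Omega(\kappa).\tag{12}$$

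Suppose that $g=(\zeta-P)\varphi$ has norm at most $\delta\kappa$, for a small constant δ. Then

$$2\delta\kappa\ge1-\|P\varphi\|^2=\sum_v\mathrm{Var}_{P(v,\cdot)}\varphi\ge\frac\kappa2\sum_{z\in X}|\varphi(z)-\varphi(z')|^2 .$$

At a trap, $(\zeta-1)\varphi(z)=g(z)+\kappa(\varphi(z')-\varphi(z))$. Therefore

$$|\zeta-1|\,\|\varphi|_X\|\le3\kappa\sqrt\delta .$$

The function $h=|\varphi|$ satisfies $h\le Ph+|g|$. Iterate this, average over $\lceil1/(\kappa\sqrt\delta)\rceil$ steps and use (1). We get $h\le\bar h+e$ with $\|e\|=O(\sqrt\delta)$. Hence $\|h-\bar h\|^2=1-n\bar h^2=O(\sqrt\delta)$.

As $|X|=\Omega(n)$, it follows that $\|\varphi|_X\|=\Omega(1)$. Then $\|(P-I)\varphi\|\le|\zeta-1|+\|g\|=O(\kappa\sqrt\delta)$. For small δ this contradicts $\tau(P)=O(1/\kappa)$, which proves (12).

We finish with a discrete version of an argument of Wei [23]. For φ as above and an integer $L$, put $\chi(t)=\min\{t,2L-t\}_+$ and $y_t=\chi(t)P^t\varphi$. Then

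$$y_{t+1}-Py_t=(\chi(t+1)-\chi(t))P^{t+1}\varphi .$$

Parseval's identity and (12) give $\sum_t\|y_t\|^2=O(L/\kappa^2)$. The left side is $\Omega(L^3\|P^{2L}\varphi\|^2)$. So $O(1/\kappa)$ steps halve the norm of every function of mean zero, and $t_{\mathrm{mix}}(P)=O(\tau_1\log n)$.

*The linear bound.* Take $P_1$ and $o$ from Lemma 1, with $\tau_1=4n$. Each step in $G-X$ causes an expected delay of at most Δ in the traps. So $P$ hits $o$ from every start in expected time $O(n)$.

Compare the chain started at $o$ with a stationary chain, shifted to its first visit to $o$. The expected time the former spends in $X$ during $L$ steps is $L|X|/n-O(n)$. Hence, for a large enough $L=O(n)$, it enters a trap within $L$ steps with probability $\Omega(1)$.

Given two starting states, run the two chains until they reach $o$. From their respective arrival times, let them follow the same trajectory until it enters a trap. With probability $\Omega(1)$, both enter the same trap by time $2L$. Both then stay there until time $2L$ with probability at least $(1-\kappa)^{4L}=\Omega(1)$. So any two rows of $P^{2L}$ are at total variation distance $1-\Omega(1)$, and $t_{\mathrm{mix}}(P)=O(n)$. ∎

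## X. Conclusions

On 3-connected graphs of bounded degree, the fastest chain with uniform stationary distribution has mixing time between $\Phi^{-1}$ and $\Phi^{-3/2}$, up to logarithmic factors, and never more than $O(n)$. The quadratic behaviour of the cycle therefore cannot occur in this class.

We do not claim that the exponent $3/2$ is optimal. The proof shows existence and has a large power of the logarithm, so an efficient construction remains to be found. It would also be interesting to treat non-uniform target distributions.

## References

[1] B. Gerencsér, "Potentials and limitations to speed up MCMC methods using non-reversible chains," in *Proc. MTNS*, Budapest, 2010.

[2] B. Gerencsér, "Markov chain mixing time on cycles," *Stochastic Process. Appl.*, vol. 121, 2011.

[3] S. Chatterjee, "Spectral gap of nonreversible Markov chains," arXiv:2310.10876.

[4] A. Sinclair and M. Jerrum, "Approximate counting, uniform generation and rapidly mixing Markov chains," *Inform. and Comput.*, vol. 82, 1989.

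[5] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Rev.*, vol. 46, 2004.

[6] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816.

[7] L. C. Lau, K. C. Tung, and R. Wang, "Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues," arXiv:2211.09776.

[8] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[9] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. STOC*, 1999.

[10] S. Apers, A. Sarlette, and F. Ticozzi, "Characterizing limits and opportunities in speeding up Markov chain mixing," *Stochastic Process. Appl.*, vol. 136, 2021.

[11] B. Gerencsér and J. M. Hendrickx, "Improved mixing rates of directed cycles by added connection," arXiv:1509.01431.

[12] S. Feng and B. Gerencsér, "Mixing on the cycle with constant size perturbation," arXiv:2411.07125.

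[13] V. Borkar and L. Miclo, "On the fastest finite Markov processes," arXiv:1608.07958.

[14] R. Khandekar, S. Rao, and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, vol. 56, 2009.

[15] C. Chekuri and J. Chuzhoy, "Degree-3 treewidth sparsifiers," in *Proc. SODA*, 2015.

[16] A. Lempel, S. Even, and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs (Rome, 1966)*, Gordon and Breach, 1967.

[17] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[18] J. Chuzhoy, "Improved bounds for the excluded grid theorem," arXiv:1602.02629. Its first part is the full version of "Excluded grid theorem: improved and simplified," in *Proc. STOC*, 2015.

[19] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, vol. 46, 1999.

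[20] J. Chen, R. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, 2007.

[21] P. D. Seymour, "Nowhere-zero 6-flows," *J. Combin. Theory Ser. B*, vol. 30, 1981.

[22] W. T. Tutte, *Connectivity in Graphs*. University of Toronto Press, 1966.

[23] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.
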